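# Targeted model selection beyond squared error

Claude

*Autonomous unpublished manuscript*

## Abstract

An unbiased benchmark can be used to choose among $G$ possibly biased estimators of a $d$-dimensional parameter. Under squared error, the price of choosing is at most of order $\sqrt x$, where $x=\log(G+1)/d$. We ask what the price is under other losses.

The answer depends on the ratio $\rho$ between the variance of a candidate and the variance of its difference from the benchmark. If this ratio is at least one, the rate $\sqrt x$ is attainable for every Lipschitz loss. If $\rho<1$ and the errors are Gaussian, the minimax excess risk under absolute error has the exact order
$$x^{\rho/2}\,\{\log(1/x)\}^{-(2-\rho/4)}.$$
We obtain the exact order for every power loss of degree below two, and show that the exponent $\rho/2$ is also optimal for losses such as Huber's. The same threshold governs two further problems. For bounded biases we identify a subpolynomial slowdown, and for maximum error we find the sharp constant. An efficient candidate crosses the threshold exactly when it more than halves the variance of the benchmark.

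## 1 Introduction

In causal inference, a trusted but noisy estimator often competes with precise estimators that rest on stronger assumptions. Rothenhäusler (2020) proposed to select among them by estimating the squared error of each with the help of the trusted benchmark. When the target is a vector of $d$ subgroup effects, he showed that the excess error of this *targeted selection* is at most of order $\sqrt{\log G/d}$. This rate does not depend on how precise the candidates are.

His criterion relies on the decomposition of squared error into squared bias and variance. Other common measures of accuracy have no such decomposition.

**Typical error.** A candidate may be accurate in most subgroups and badly biased in a few. Absolute error and Huber loss can favor such a candidate when squared error rejects it.

**Worst subgroup.** If every subgroup estimate will be acted upon, the largest error may be what matters.

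This paper determines how well one can select under these losses.

### 1.1 Related work

The focused information criterion (Claeskens and Hjort, 2003) and the cross-validation criterion of Brookhart and van der Laan (2006) target squared error. So does later work on combining biased and unbiased estimators (Oberst et al., 2022; Armstrong et al., 2025). Covariance penalties extend to Bregman losses (Efron, 2004), which do not include absolute error. Adding artificial noise, as we do below, is a familiar device (Breiman, 1992; Cook and Stefanski, 1994; Oliveira et al., 2021).

For a non-random candidate, the absolute error is the $\ell_1$-norm of a normal mean. It can only be estimated at a logarithmic rate (Lepski et al., 1999; Cai and Low, 2011); see Kania et al. (2025) for the testing problem. A random candidate smooths the loss, and Han et al. (2021) show that smoothed Lipschitz functions have very accurate polynomial approximations. Our result for bounded biases uses the Hermite estimators and moment-matching priors of this literature.

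Estimating a smoothed loss is a deconvolution problem. Butucea and Comte (2009) give upper bounds for integrable linear functionals of a deconvolution density. Their rates are polynomial when both the functional and the noise are of Gaussian type, and they suggest the exponent in our Theorem 1. Pensky (2017) and Polyanskiy and Wu (2019) develop general minimax theory for such functionals. Oscillating perturbations are the standard tool for lower bounds (Fan, 1991; Butucea and Tsybakov, 2008). A lower bound for estimating a risk does not give one for selection, since a candidate whose risk is hard to estimate may be obviously bad.

The nearest work on selection is Mukherjee et al. (2015), who tune shrinkage predictors under check loss. They prove oracle consistency when past observations have less than $1/(4e)$ times the variance of future ones. This condition places their problem well inside the analogue of our easy regime. They do not determine minimax rates.

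### 1.2 Our contribution

We give a selection criterion for any Lipschitz loss, with a finite-sample bound that allows non-Gaussian errors and arbitrary biases. For power losses and Gaussian errors, we refine the criterion and prove matching upper and lower bounds in both $d$ and $G$, including the logarithmic factor. The lower bound holds for each covariance matrix satisfying Assumption 2 below. We also treat bounded biases and maximum error. To our knowledge, neither the threshold nor these minimax rates for selection have been identified before.

#### 1.2.1 Outline

Section 2 describes the method and Section 3 states the results. Section 4 evaluates the threshold in three causal designs. Proofs are in the supplement.

## 2 Targeted selection for general losses

### 2.1 Setting and notation

After multiplying all quantities by $\sqrt n$, where $n$ is the sample size, we observe
$$\hat\theta^{(g)}_j=\theta_j+\delta^{(g)}_j+\epsilon^{(g)}_j,\qquad g=0,\dots,G,\quad j=1,\dots,d,$$
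with $G\ge1$. The target $\theta$ and the biases $\delta^{(g)}$ are unknown and unrestricted, except that the benchmark has $\delta^{(0)}=0$. Let $\sigma_{gj}$ and $\tau_{gj}$ be working standard deviations of $\epsilon_j^{(g)}$ and $\epsilon_j^{(g)}-\epsilon_j^{(0)}$. For a loss function $\ell$, put
$$L(g)=\frac1d\sum_{j=1}^d\ell(\hat\theta_j^{(g)}-\theta_j),\qquad R(g)=\mathbb E L(g),\qquad x=\frac{\log(G+1)}d.$$

A *rule* is a possibly randomized map $\hat g$ from the data to $\{0,\dots,G\}$. Its *excess risk* is the random variable $R(\hat g)-\min_gR(g)$. Its *excess loss* is $L(\hat g)-\min_gL(g)$. We write $\phi_s$ for the $\mathcal N(0,s^2)$ density and $Z$ for a standard normal variable.

### 2.2 The method

Fix $\rho\in(0,1]$ such that $\sigma_{gj}^2\ge\rho\,\tau_{gj}^2$ for all $g,j$. With $t_{gj}=\sigma_{gj}/\sqrt\rho$ and independent artificial standard normal variables $Z_{gj}$, set
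$$Y_{gj}=\hat\theta_j^{(g)}-\hat\theta_j^{(0)}+(t_{gj}^2-\tau_{gj}^2)^{1/2}Z_{gj}.$$
For Gaussian errors, $Y_{gj}\sim\mathcal N(\delta_j^{(g)},t_{gj}^2)$. We select a minimizer $\bar g$ of
$$\hat R(g)=\frac1d\sum_{j=1}^d\big\{\ell(Y_{gj})+q_{t_{gj}}(Y_{gj})\big\}.\tag{1}$$

If $\rho=1$, then $Y_{gj}$ has the law of the unobserved error $\hat\theta_j^{(g)}-\theta_j$, and we take $q_t=0$.

If $\rho<1$, then $Y_{gj}$ is too noisy and $q_t$ must correct for this. We use Lavrentiev regularization. Given $\lambda>0$, let $k$ be the function with Fourier transform
$$\hat k(\omega)=\frac{e^{-\rho\omega^2/2}}{\lambda+e^{-\omega^2/2}}.$$
With $k_t(y)=k(y/t)/t$, define
$$q_t=\big(\ell-\ell*\phi_{t\sqrt{1-\rho}}\big)*k_t.\tag{2}$$
For squared error, the constant $q_t=-(1-\rho)t^2$ is an exact correction. Averaging over the artificial noise then gives Rothenhäusler's unbiased criterion.

**Example 1 (Existing criteria can select wrongly).** Let the errors be Gaussian, with standard deviation $1$ for the benchmark and $1/2$ for the candidate. Suppose the candidate has bias $10$ in two percent of the coordinates and no bias elsewhere. Its mean absolute error is $0.59$, against $0.80$ for the benchmark. Its mean squared error is $2.25$, against $1$, so the squared-error criterion rejects it as $d\to\infty$.

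Using absolute error in ten-fold cross-validation does not help. In the Gaussian limit, that criterion averages $\mathbb E|\delta_j^{(g)}+(10\sigma_{gj}^2/9+10)^{1/2}Z|$ over $j$. This gives $2.71$ for the candidate and $2.66$ for the benchmark.

#### 2.2.1 Improving precision

A candidate that competes with the benchmark cannot have large biases in many coordinates. We can therefore gain by making both the correction and its bias vanish at zero.

Let $\ell(y)=|y|^p$ with $0<p<2$, and let $\rho<1$. There is a constant $c_p>0$ such that
$$|y|^p=c_p\int_0^\infty(1-\cos\omega y)\,\omega^{-1-p}\,d\omega.\tag{3}$$
Put $w(\omega)=c_p\,\omega^{-1-p}(e^{(1-\rho)\omega^2/2}-1)$. For $x\le1$, define $T\ge1$ by
$$T^pe^{T^2}=e/x.\tag{4}$$
Let $\nu$ be the signed measure with density $w$ on $(0,T)$ and atoms of mass $\alpha_i$ at $T+i/T$, for $i=0,1,2$. On $(0,\infty)$, let $\beta(d\omega)=e^{-\omega^2/2}\{w(\omega)d\omega-\nu(d\omega)\}$. The three masses are determined by the linear equations
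$$\int d\nu=\int d\beta=\int\omega\,d\beta=0.\tag{5}$$
The refined correction is
$$q_t(y)=t^pq(y/t),\qquad q(y)=-\int\cos(\omega y)\,\nu(d\omega).\tag{6}$$

## 3 Theory

### 3.1 Assumptions

The first assumption is used for the finite-sample bounds.

**Assumption 1.** The vectors $\epsilon_j=(\epsilon_j^{(0)},\dots,\epsilon_j^{(G)})$ are independent across $j$. There are constants $K\ge1$ and $\eta\ge0$ such that the following hold for all $g,j$.

1. The numbers $\sigma_{gj}\in[1/K,K]$ and $\tau_{gj}$ are known, and $\sigma_{gj}^2\ge\rho\,\tau_{gj}^2$.
2. The variables $\epsilon_j^{(g)}$ and $\epsilon_j^{(g)}-\epsilon_j^{(0)}$ are centered and sub-Gaussian with variance proxy $K^2$.
3. Their laws are within 1-Wasserstein distance $\eta$ of $\mathcal N(0,\sigma_{gj}^2)$ and $\mathcal N(0,\tau_{gj}^2)$, respectively.

The constant $\eta$ covers both the normal approximation and any inaccuracy in the working variances. Optimality is assessed in the following special case.

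**Assumption 2.** The $\epsilon_j$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ known. The benchmark has standard deviation $\sigma_0$. Each candidate has standard deviation $\sigma\in(0,\sigma_0)$, and its difference from the benchmark has standard deviation $\tau$. The correlations between distinct differences are at most $r_0<1$ in absolute value. We set $\rho=\min(1,\sigma^2/\tau^2)$.

### 3.2 Finite-sample bounds

**Theorem 1 (Lipschitz losses).** *Let Assumption 1 hold, let $\ell$ be 1-Lipschitz, and suppose $\lambda:=\sqrt x+\eta\le1/2$. If $\rho<1$, use the correction (2). For every $\kappa>0$ there is $C=C(\rho,K,\kappa)$ such that, with probability at least $1-\kappa$, the excess risk and the excess loss of $\bar g$ are at most*
$$C(\sqrt x+\eta)^\rho.$$

For power losses, the refined correction gains a logarithmic factor. Define
$$r(x)=\begin{cases}\sqrt x,&\rho=1,\\[2pt] x^{\rho/2}\,\{\log(e/x)\}^{-(1+p-p\rho/4)},&\rho<1.\end{cases}$$

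**Theorem 2 (Power losses).** *Let Assumption 1 hold with $\eta=0$, and let $\ell(y)=|y|^p$ with $0<p<2$. If $\rho<1$, use the correction (6). For every $\kappa>0$ there are $c,C>0$, depending only on $p,\rho,K,\kappa$, such that the following holds for $x\le c$. With probability at least $1-\kappa$, the excess risk and the excess loss of $\bar g$ are at most $C\,r(x)$.*

For $p=2$ and the constant correction, the same proof gives $C\sqrt x$ for every $\rho$. The slowdown is thus caused by the change of loss.

### 3.3 Lower bounds

The next result shows that no rule avoids this slowdown.

**Theorem 3 (Optimality).** *Let Assumption 2 hold.*

1. *Let $\ell(y)=|y|^p$ with $0<p<2$. There is $c=c(p,\sigma_0,\sigma,\tau,r_0)>0$ such that the following holds for $x\le c$. For every rule there are $\theta,\delta$ under which the excess risk is at least $c\,r(x)$ with probability at least $1/4$. If $\sigma<\tau$, the same holds for the excess loss.*
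2. *Let $G=1$ and $\sigma<\tau$. Let $\ell\ge0$ be even, 1-Lipschitz, unbounded and nondecreasing on $[0,\infty)$. Suppose that for some $\rho'>\rho$ and all large $d$, there is a rule whose excess risk is at most $d^{-\rho'/2}$ with probability at least $3/4$, for all $\theta,\delta$. Then $\ell$ extends to an entire function.*

Theorems 2 and 3 show that $r(x)$ is the minimax rate for power losses, up to constants. Part 2 shows that the exponent in Theorem 1 is optimal for the Huber loss, and even for real-analytic losses such as $\log\cosh y$ and $\sqrt{1+y^2}$.

The power of the logarithm depends on $\rho$ for the following reason. The least favorable biases are spread over a range of order $T\asymp\sqrt{\log(e/x)}$. A candidate that is competitive with the benchmark can carry such biases in only a fraction of order $T^{-p}$ of its coordinates. This reduces both the difference in risk and the information available about it.

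### 3.4 Bounded biases

The finite-sample bound of Rothenhäusler (2020) assumes $|\delta_j^{(g)}|\le c_0$. Under this restriction the slowdown is subpolynomial, but the rate $d^{-1/2}$ still fails as soon as $\sigma<\tau$.

**Theorem 4 (Bounded biases).** *Let Assumption 2 hold with $G=1$ and $\sigma<\tau$, and let $\ell(y)=|y|^p$ with $0<p<2$. Restrict the biases to $[-c_0,c_0]$, where $\mathbb E|c_0+\sigma Z|^p>R(0)$. Put $k_d=\log d/\log\log d$ and fix $\xi\in(0,1)$.*

1. *Some rule has excess risk at most $d^{-1/2}(\tau/\sigma)^{(1+\xi)k_d}$ with probability tending to one, uniformly in $\theta,\delta$.*
2. *For large $d$, every rule has excess risk at least $d^{-1/2}(\tau/\sigma)^{(1-\xi)k_d}$ with probability at least $1/4$, for some $\theta,\delta$.*

If the condition on $c_0$ fails, the candidate never has larger risk than the benchmark, and selection is trivial.

### 3.5 Maximum error

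Under maximum error, the threshold separates a bounded price of selection from one that grows with the dimension.

**Theorem 5 (Maximum error).** *Let Assumption 2 hold with $G=1$, and redefine $L(g)=\|\hat\theta^{(g)}-\theta\|_\infty$. Put*
$$\gamma^*=\min\{(\tau-\sigma)_+/2,\ \sigma_0-\sigma\}.$$

1. *Some rule has excess loss at most $\gamma^*\sqrt{2\log d}+O_P(1)$, uniformly in $\theta,\delta$.*
2. *For $0<\gamma<\gamma^*$, every sequence of rules satisfies*
$$\liminf_{d\to\infty}\ \sup_{\theta,\delta}\ \mathbb P\big[L(\hat g)-\min_gL(g)\ge\gamma\sqrt{2\log d}\big]\ge1/2.$$

The benchmark has maximum error about $\sigma_0\sqrt{2\log d}$. For $\sigma<\tau$, selection therefore costs a fixed fraction of that error.

## 4 Applications

Suppose the candidate is efficient when it is valid, so that it is uncorrelated with its difference from the benchmark. Then $\tau^2=\sigma_0^2-\sigma^2$, and the slow regime is $\sigma^2<\sigma_0^2/2$. Among such candidates, those that promise the most are the hardest to assess.

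The three simulation designs of Rothenhäusler (2020, Section 4) have this structure at the parameter value where the candidate is unbiased. We compute their limiting variances there and consider $d$ subgroups with local biases.

**Observational studies.** The propensity score $e(X)$ is $0.7$ or $0.05$ with equal probability. The estimator of the average effect has variance $\mathbb E[1/\{e(1-e)\}]=12.91$. The overlap-weighted estimator has variance $1/\mathbb E[e(1-e)]=7.77$.

**Instrumental variables and data fusion.** The instrument explains $1/9$ of the treatment variance, and least squares uses twice as many observations. Hence $\sigma^2/\sigma_0^2=1/18$.

**Experiment with proxy outcome.** The delta method gives variance $4.77$ for difference-in-means and $1.29$ for the product estimator.

For the choice between the benchmark and this one candidate, our results give the following.

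| Design | $\sigma^2/\sigma_0^2$ | $\rho$ | Rate for absolute error, up to logarithms | $\gamma^*/\sigma_0$ |
|---|---|---|---|---|
| Overlap weighting | $0.60$ | $1$ | $d^{-1/2}$ | $0$ |
| Instrumental variables | $1/18$ | $1/17$ | $d^{-1/34}$ | $0.37$ |
| Proxy outcome | $0.27$ | $0.37$ | $d^{-0.19}$ | $0.17$ |

Under squared error, the rate $d^{-1/2}$ is attainable in all three designs. A candidate computed from independent data is always in the slow regime, because then $\tau^2=\sigma_0^2+\sigma^2$.

## 5 Conclusion

Beyond squared error, the difficulty of targeted selection depends on whether the bias of a candidate can be measured as precisely as the candidate estimates its own limit. If it can, the errors of the candidate can be simulated, and the squared-error rate carries over. If it cannot, selection requires deconvolution, and the variance ratio enters the exponent.

The results assume independent coordinates, and the sharp rates assume Gaussian errors. The lower bounds concern rules that return one of the given estimators. They do not cover averaging, or several weights on one shrinkage path, for which $r_0=1$. Whether these allow faster rates is left open.

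## References

Armstrong, T., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica*.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *JASA* 87.

Brookhart, M. and van der Laan, M. (2006). A semiparametric model selection criterion with applications to the marginal structural model. *Comput. Statist. Data Anal.* 50.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* 15.

Butucea, C. and Tsybakov, A. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* 52.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Claeskens, G. and Hjort, N. (2003). The focused information criterion. *JASA* 98.

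Cook, J. and Stefanski, L. (1994). Simulation-extrapolation estimation in parametric measurement error models. *JASA* 89.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *JASA* 99.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Han, F., Miao, Z. and Shen, Y. (2021). Nonparametric mixture MLEs under Gaussian-smoothed optimal transport distance. arXiv:2112.02421.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Mukherjee, G., Brown, L. and Rusmevichientong, P. (2015). Efficient empirical Bayes prediction under check loss using asymptotic risk estimates. arXiv:1511.00028.

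Oberst, M., D'Amour, A., Chen, M., Wang, Y., Sontag, D. and Yadlowsky, S. (2022). Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467.

Oliveira, N., Lei, J. and Tibshirani, R. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.* 45.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rothenhäusler, D. (2020). Model selection for estimation of causal parameters. arXiv:2008.12892.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

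## A Supplementary material

Positive constants $c,C$ may change from line to line. They never depend on $d$, $G$, $\theta$ or $\delta$. Lemmas 1–3 are stated and proved in Section A.6.

### A.1 Proof of Theorem 1

Fix $g,j$ and drop these indices. First let $\rho<1$. The function $\ell-\ell*\phi_{t\sqrt{1-\rho}}$ is 2-Lipschitz and bounded by $t$. By Lemma 1, both the supremum norm and the Lipschitz constant of $q_t$ are at most $C\lambda^{\rho-1}$.

The definition of $\hat k$ gives $k_t*\phi_t=\phi_\sigma-\lambda k_t$. Since $\sigma^2+(1-\rho)t^2=t^2$, it follows that
$$(\ell+q_t)*\phi_t=\ell*\phi_\sigma-\lambda q_t.$$
This identity and the bounds on $q_t$ hold trivially for $\rho=1$.

The law of $Y$ is within Wasserstein distance $\eta$ of $\mathcal N(\delta,t^2)$. Therefore
$$\big|\mathbb E(\ell+q_t)(Y)-\mathbb E\ell(\delta+\epsilon)\big|\le C\lambda^{\rho-1}\eta+C\lambda^\rho+\eta\le C\lambda^\rho.$$

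After centering, a Lipschitz function of a real sub-Gaussian variable is sub-Gaussian, with scale proportional to the Lipschitz constant. Hoeffding's inequality and a union bound give, with probability at least $1-\kappa$,
$$\max_g|\hat R(g)-\mathbb E\hat R(g)|\le C\lambda^{\rho-1}\sqrt x,\qquad \max_g|L(g)-R(g)|\le C\sqrt x.$$
Both bounds are at most $C\lambda^\rho$. Thus $\hat R$ is uniformly within $C\lambda^\rho$ of both $R$ and $L$, and the claim follows because $\bar g$ minimizes $\hat R$. ∎

### A.2 Proof of Theorem 2

**Step 1: The correction.** Let $\rho<1$ and put $A=T^{-p-2}e^{(1-\rho)T^2/2}$. The definition of $w$ gives
$$\begin{aligned}
w(\omega)&\le C\omega^{1-p}e^{(1-\rho)T^2/8}&&\text{on }(0,T/2],\\
w(\omega)&\le CATe^{-(1-\rho)T(T-\omega)/2}&&\text{on }[T/2,T],\\
e^{(T^2-\omega^2)/2}w(\omega)&\le CATe^{-\rho T(\omega-T)}&&\text{on }[T,\infty).
\end{aligned}$$
Hence, for $l=0,1,2$,
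$$\int_0^T(T-\omega)^lw\,d\omega+\int_T^\infty(\omega-T)^le^{(T^2-\omega^2)/2}w\,d\omega\le CAT^{-l}.\tag{7}$$

Put $e_i=\exp\{i+i^2/(2T^2)\}$ and $z_i=\alpha_i/e_i$. The equations (5) are equivalent to
$$\sum_ie_iz_i=-\int_0^Tw\,d\omega,\qquad \sum_ii^lz_i=T^l\int_T^\infty(\omega-T)^le^{(T^2-\omega^2)/2}w\,d\omega\quad(l=0,1),$$
with $0^0=1$. The coefficients are bounded. The determinant has absolute value $e_0-2e_1+e_2\ge(e_1-1)^2\ge1$. So there is a unique solution, and (7) gives $|\alpha_i|\le CA$. Consequently, for $l=0,1,2$,
$$\int|\omega-T|^l\,d|\nu|\le CAT^{-l},\qquad\int|\omega-T|^l\,d|\beta|\le CAe^{-T^2/2}T^{-l}.\tag{8}$$

By (3) and the identity $\mathbb E\cos\omega(\delta+sZ)=e^{-s^2\omega^2/2}\cos\omega\delta$, the bias is
$$b(\delta):=\mathbb E\big[|\delta+Z|^p+q(\delta+Z)\big]-\mathbb E|\delta+\sqrt\rho Z|^p=\int\cos(\omega\delta)\,\beta(d\omega).$$
Expand the cosines in $q$ and $b$ around $\omega=T$. By (5), $\nu$ annihilates constants and $\beta$ annihilates affine functions. Then (8) gives
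$$|q(y)|\le CA\min(1,|y|/T),\qquad|b(\delta)|\le CAe^{-T^2/2}\min(1,\delta^2/T^2).$$
Since $\min(1,u^2)\le|u|^p$, we obtain
$$|q|\le CA,\qquad q(y)^2\le CA^2T^{-p}|y|^p,\qquad|b(\delta)|\le CAe^{-T^2/2}T^{-p}|\delta|^p.\tag{9}$$

**Step 2: Relative error of the criterion.** Put $M_g=1+d^{-1}\sum_j|\delta_j^{(g)}|^p$. Because $\sigma_{gj}\ge1/K$, we have $M_g\le CR(g)$. The $t_{gj}$ are bounded above and below.

Apply Lemma 2 to the terms $|Y_{gj}|^p$ and to $L(g)$. Apply Bernstein's inequality, with (9), to the correction terms. After a union bound, with probability at least $1-\kappa$, for all $g$,
$$|\hat R(g)-R(g)|\le CM_g\big(\sqrt x+Ae^{-T^2/2}T^{-p}+AT^{-p/2}\sqrt x+Ax\big)$$
and
$$|L(g)-R(g)|\le C\sqrt x\,R(g).\tag{10}$$
By (4), $T^2\asymp\log(e/x)$ and $e^{-T^2/2}=(xT^p/e)^{1/2}$. Hence
$$Ax\le CAT^{-p/2}\sqrt x\asymp Ae^{-T^2/2}T^{-p}=T^{-2p-2}e^{-\rho T^2/2}\asymp r(x).\tag{11}$$
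Also $\sqrt x\le Cr(x)$. Thus $|\hat R(g)-R(g)|\le Cr(x)R(g)$ for all $g$. For $\rho=1$, this bound and (10) follow from Lemma 2 alone.

For small $x$ we conclude that $R(\bar g)\le\{1+Cr(x)\}\min_gR(g)$. Since $\min_gR(g)\le R(0)\le C$, the excess risk is at most $Cr(x)$. The bound on the excess loss follows from (10). ∎

### A.3 Proof of Theorem 3

In Sections A.3–A.5 we rescale so that $\tau=1$. This multiplies a power loss by a constant, and the hypotheses of part 2 are preserved if $\ell$ is replaced by $\ell(\tau\,\cdot)/\tau$. Put $F(\delta)=\mathbb E\ell(\delta+\sigma Z)$. This function is continuous and unbounded, and $F(0)<R(0)$ because $\sigma<\sigma_0$.

Within one coordinate, write $\mu=(\theta,\theta+\delta^{(1)},\dots,\theta+\delta^{(G)})$ for the mean vector. Put $\Delta^{(g)}=\hat\theta^{(g)}-\hat\theta^{(0)}$ and $v_g=\operatorname{Cov}(\epsilon,\epsilon^{(g)}-\epsilon^{(0)})\in\mathbb R^{G+1}$. Shifting $\mu$ by $uv_g$ changes $\delta^{(g)}$ by $u$ and every other bias by at most $r_0|u|$. The likelihood ratio of this shift is
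$$\exp\{u(\Delta^{(g)}-\delta^{(g)})-u^2/2\}.\tag{12}$$

**Part 1, case $\sigma\ge1$.** Choose $a>0$ with $F(a)=R(0)$. Then
$$F'(a)=\int_0^\infty\ell'(y)\{\phi_\sigma(y-a)-\phi_\sigma(y+a)\}\,dy>0.$$
Put $u=\sqrt x/6$. Let $\pi_0$ be the point mass with $\theta=0$ and all candidate biases equal to $a+(1+r_0)u/2$. For $g\ge1$, obtain $\pi_g$ by shifting $\mu$ by $-uv_g$.

Under $\pi_g$, candidate $g$ has bias $a-(1-r_0)u/2$, and every other candidate has bias at least $a+(1-r_0)u/2$. So for small $x$ and every $g\ge0$, index $g$ is best under $\pi_g$ by a margin $c\sqrt x$. By (12), the $\chi^2$-divergence in one coordinate is $e^{u^2}-1\le x/25$. Lemma 3 gives the claim.

**A construction for $\sigma<1$.** Now $\rho=\sigma^2$. Take $s,T>0$ and $m\in(0,1/2]$. Put $s_1^2=s^2+\rho$, let $U\sim\mathcal N(0,s_1^2)$, and suppose that
$$m\,\mathbb E\ell(U)\le R(0)-F(0).\tag{13}$$

The prior $\pi_0$ has two components. With probability $1-m$, we set $\theta=0$ and all candidate biases equal to a number $a$, chosen below. With probability $m$, we draw $\mu\sim\mathcal N(0,s^2\Sigma)$, so that each bias is $\mathcal N(0,s^2)$. To obtain $\pi_g$, reweight the second component by
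$$1\pm\tfrac12\big\{\cos(T\delta^{(g)})-e^{-T^2s^2/2}\big\}.$$
This weight lies in $[0,2]$ and has mean one. Choose the sign so that the mean of $F(\delta^{(g)})$ decreases, by the amount
$$D=\tfrac m2\,\big|\operatorname{Cov}\{F(sZ),\cos(TsZ)\}\big|\le R(0).$$
By (13), we can choose $a\ge0$ such that
$$(1-m)F(a)+m\,\mathbb E\ell(U)=R(0)+D/2.\tag{14}$$
In particular $F(a)\le3R(0)$. Candidate $g$ has mean risk $R(0)+D/2$ under $\pi_0$ and $R(0)-D/2$ under $\pi_g$.

We need three Gaussian computations.

*Divergence.* In the second component of $\pi_0$, the posterior law of $\delta^{(g)}$ given all $G+1$ estimates is normal with variance $s^2/(1+s^2)$. So the posterior mean of $\cos(T\delta^{(g)})$ is at most $\exp\{-T^2s^2/(2+2s^2)\}$ in absolute value. Within this component, the likelihood ratio is the posterior mean of the weight. Revealing the component can only increase the divergence. In the notation of Lemma 3,
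$$\chi^2(Q_g,Q_0)\le m\exp\{-T^2s^2/(1+s^2)\}.\tag{15}$$

*Size of $D$.* Write $U=\delta+\sigma Z$ with $\delta\sim\mathcal N(0,s^2)$ independent of $Z$. Then $\delta\mid U\sim\mathcal N(s^2U/s_1^2,\rho s^2/s_1^2)$, and so
$$D=\frac m2\Big|e^{-\rho T^2s^2/(2s_1^2)}\,\mathbb E\big[\ell(U)\cos(Ts^2U/s_1^2)\big]-e^{-T^2s^2/2}\,\mathbb E\ell(U)\Big|.\tag{16}$$

*Other candidates.* For $h\notin\{0,g\}$, the variance of $\delta^{(g)}$ given $\delta^{(h)}$ in the second component is at least $(1-r_0^2)s^2$. Therefore
$$\big|\mathbb E_{\pi_g}F(\delta^{(h)})-\mathbb E_{\pi_0}F(\delta^{(h)})\big|\le m\,\mathbb E\ell(U)\,e^{-(1-r_0^2)T^2s^2/2}.\tag{17}$$

**Part 1, case $\sigma<1$.** Take $T$ from (4), $s=T$ and $m=m_0T^{-p}$. Since $\mathbb E|U|^p\le CT^p$, condition (13) holds for a small constant $m_0\le1/25$. By (15), the divergence is at most $me^{1-T^2}=m_0x\le x/25$.

By (3),
$$\mathbb E\big[|Z|^p\cos uZ\big]=e^{-u^2/2}\,\mathbb E|Z|^p-c_p\int_0^\infty e^{-(u^2+\omega^2)/2}\{\cosh(u\omega)-1\}\,\omega^{-1-p}\,d\omega.$$
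The integrand is nonnegative. Restricting it to $[u,u+1]$ shows that the left side is at most $-cu^{-1-p}$ for large $u$. Apply this with $u=T^3/s_1\asymp T^2$. For small $x$, (16) and (11) give
$$D\ge c\,T^{-p}\,e^{-\rho T^2/2}\,T^p\,T^{-2-2p}\ge c\,r(x).$$

The right side of (17) is at most $Ce^{-cT^4}\le D/2$. Thus condition (b) of Lemma 3 holds with $\gamma=D/2$. Condition (c) holds with $V=CT^p$, because $r(x)^2/(xT^p)\to\infty$ as $x\to0$. Hence, for some $\theta,\delta$, the excess risk is at least $c\,r(x)$ with probability at least $1/3$.

Intersect this event with (10), taking $\kappa=1/20$. As $\min_gR(g)\le R(0)$ and $\sqrt x=o(r(x))$, the excess loss is at least $c\,r(x)$ with probability at least $1/4$.

**Part 2.** We may assume $\rho'<1$. Fix $s$ so large that $\rho'/(1+s^2)>\rho/s_1^2$, and fix $m$ satisfying (13). For large $T$, let
$$d=\Big\lfloor\frac{\log2}{25m}\exp\Big(\frac{T^2s^2}{1+s^2}\Big)\Big\rfloor.$$
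By (14) and (15), conditions (a) and (b) of Lemma 3 hold with $\gamma=D/2$. The second moments in (c) are bounded uniformly in $T$. If $D>4d^{-\rho'/2}$ and $T$ is large, then (c) also holds, and Lemma 3 contradicts the hypothesis. So for all large $T$,
$$D\le C\exp\{-\rho'T^2s^2/(2+2s^2)\}.$$
By (16) and the choice of $s$,
$$\big|\mathbb E[\ell(U)\cos(Ts^2U/s_1^2)]\big|\le Ce^{-cT^2}.$$
The function $\ell\phi_{s_1}$ is even, continuous and integrable, and we have shown that its Fourier transform has Gaussian decay. By Fourier inversion it extends to an entire function. Dividing by $\phi_{s_1}$, which has no complex zeros, completes the proof. ∎

### A.4 Proof of Theorem 4

Let $H_k$ be the Hermite polynomials, defined by $e^{uy-u^2/2}=\sum_ku^kH_k(y)/k!$. Expanding the Gaussian likelihood ratio gives
$$F(\delta)=\sum_{k\ge0}f_k\frac{(\delta/\sigma)^k}{\sqrt{k!}},\qquad f_k=\frac{\mathbb E[|\sigma Z|^pH_k(Z)]}{\sqrt{k!}}.$$
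The $f_k$ are bounded, by the Cauchy–Schwarz inequality. Gaussian integration by parts, together with $y\ell'(y)=p\ell(y)$ and $yH_k=H_{k+1}+kH_{k-1}$, gives
$$f_{k+2}=\frac{p-k}{\sqrt{(k+1)(k+2)}}\,f_k.$$
So along even $k\ge2$, the sequence $|f_k|$ is positive and decreasing, and $|f_k|=e^{-o(k)}$.

**Part 1.** Let $N=\lceil(1+\xi/2)k_d\rceil$. Estimate $R(1)$ by
$$\frac1d\sum_{j=1}^d\sum_{k\le N}f_k\,\sigma^{-k}\frac{H_k(\Delta_j^{(1)})}{\sqrt{k!}},$$
and select the candidate if this is below the known value $R(0)$.

We have $\mathbb EH_k(\delta+Z)=\delta^k$ and $\log N!=(1+\xi/2+o(1))\log d$. Hence the bias is at most $C\sum_{k>N}(c_0/\sigma)^k/\sqrt{k!}=o(d^{-1/2})$. Moreover,
$$\frac{\mathbb EH_k(\delta+Z)^2}{k!}=\sum_{i=0}^k\binom ki\frac{\delta^{2i}}{i!}\le e^{2c_0\sqrt k}.$$
So the standard deviation is at most $d^{-1/2}\sigma^{-N(1+o(1))}$. Chebyshev's inequality proves the claim.

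**Part 2.** Take $N$ even with $N\sim(1-\xi/2)k_d$, and put $b=\min(\sigma/2,c_0)$. We use mean vectors $\mu=\delta v_1$. Under $\pi_0$, let $\delta=a$ with probability $1-m$. Otherwise let $\delta=b\cos\Phi$, with $\Phi$ uniform on $[0,\pi]$. To obtain $\pi_1$, reweight the second component by $1+\zeta\cos N\Phi$, where $|\zeta|\le1$.

Put $u_k=\mathbb E[(b\cos\Phi)^k\cos N\Phi]/\sqrt{k!}$. This vanishes unless $k=N+2i$ with $i\ge0$, in which case $u_k=(b/2)^k\binom ki/\sqrt{k!}$. Therefore
$$\frac{u_{N+2i}}{u_N}=\frac{(b^2/4)^i}{i!}\prod_{l=1}^i\Big(\frac{N+i+l}{N+l}\Big)^{1/2}\le\frac{(b^2/4)^i}{i!}\binom{2i}i^{1/2}\le\frac{(b^2/2)^i}{i!}.\tag{18}$$

By (12) and symmetry, the second component of $\pi_0$ gives the data a likelihood ratio of at least $e^{-b^2/2}$ against $\mu=0$. Orthogonality of the $H_k$ and (18) yield
$$\chi^2(Q_1,Q_0)\le e^{b^2/2}\zeta^2\sum_ku_k^2\le C\zeta^2u_N^2.$$
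Choose $|\zeta|=c/(u_N\sqrt d)$, with $c$ small enough that this is at most $x/25$. This choice is permitted for large $d$, because $u_N=d^{-(1-\xi/2)/2+o(1)}$.

For a suitable sign of $\zeta$, the reweighting lowers the mean of $F(\delta)$ by
$$D=m|\zeta|\,\Big|\sum_{i\ge0}f_{N+2i}\,\sigma^{-N-2i}\,u_{N+2i}\Big|.$$
By (18), the terms with $i\ge1$ have total absolute value at most $e^{1/8}-1<1/2$ times that of the first. So for fixed $m$,
$$D\asymp d^{-1/2}|f_N|\sigma^{-N}=d^{-1/2}\sigma^{-N(1+o(1))}.$$
In particular $D\to0$ and $D\sqrt d\to\infty$.

Since $F(0)<R(0)<F(c_0)$, we can fix a small $m$ and then choose $a\in[0,c_0]$ with $\mathbb E_{\pi_0}F(\delta)=R(0)+D/2$. Lemma 3 applies with $\gamma=D/2$ and bounded $V$. ∎

### A.5 Proof of Theorem 5

Here $Z$ is standard normal in $\mathbb R^d$. Put $B=\sqrt{2\log d}$, so that $\mathbb E\|Z\|_\infty=B+O(1)$.

**Part 1.** The function $f(s)=\mathbb E\|\delta^{(1)}+sZ\|_\infty$ is even and convex, hence nondecreasing on $[0,\infty)$. Its Lipschitz constant is at most $B+O(1)$. By symmetry and the triangle inequality, $f(\sigma)\ge\sigma B-O(1)$.

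Let $Y=(Y_{1j})_j\sim\mathcal N(\delta^{(1)},t^2I)$ be as in Section 2.2, where $t=\max(\sigma,1)$. Gaussian concentration gives, uniformly in the parameters,
$$L(0)=\sigma_0B+O_P(1),\qquad L(1)=f(\sigma)+O_P(1),\qquad\|Y\|_\infty=f(t)+O_P(1).$$
Thus $\|Y\|_\infty-(t-\sigma)B/2$ estimates $L(1)$ to within $(t-\sigma)B/2+O_P(1)$. Comparing it with $\sigma_0B$ gives a rule with at most this excess loss. The rule that always returns the benchmark has excess loss at most $(\sigma_0-\sigma)B+O_P(1)$. Use the rule with the smaller bound.

**Part 2.** We hide a single spike, as in sparse signal detection (Ingster and Suslina, 2003). Take $\gamma<\gamma'<\gamma^*$, and put $a=(\sigma_0-\sigma-\gamma')B>0$ and $u=(\sigma+2\gamma')B$. Use the mean vectors $\mu_j=\delta_jv_1$.

Under the first hypothesis, all $\delta_j$ equal $a$. Then $L(1)=(\sigma_0-\gamma')B+O_P(1)$. Under the second, one uniformly chosen coordinate is raised to $a+u$. Then $L(1)\ge(\sigma_0+\gamma')B-O_P(1)$. The two hypotheses call for opposite choices, and the wrong choice costs at least $\gamma B$ with probability tending to one.

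By (12), the likelihood ratio under the first hypothesis is distributed as $W=d^{-1}\sum_je^{uZ_j-u^2/2}$. Since $\sigma+2\gamma'<1$, there is $\xi\in(0,1)$ with $(1+\xi)(\sigma+2\gamma')^2<1$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_jX_j|^{1+\xi}\le2\sum_j\mathbb E|X_j|^{1+\xi}$ for independent centered $X_j$. It gives
$$\mathbb E|W-1|^{1+\xi}\le Cd^{-\xi}e^{\xi(1+\xi)u^2/2}\to0.$$
So the total variation distance tends to zero. Every rule then makes the wrong choice with probability at least $1/2-o(1)$ under one of the hypotheses. ∎

### A.6 Auxiliary lemmas

**Lemma 1.** *For $0<\rho<1$ and $0<\lambda\le1/2$, we have $\|k\|_1\le C(\rho)\lambda^{\rho-1}$.*

*Proof.* Write $\lambda=e^{-S^2/2}$ with $S>1$, and put $u=(\omega^2-S^2)/2$. Then $\hat k(\omega)=\lambda^{\rho-1}f(u)$ with $f(u)=e^{-\rho u}/(1+e^{-u})$. Both $|f(u)|$ and $|f'(u)|$ are at most $e^{-\min(\rho,1-\rho)|u|}$. Also $|u|\ge S\,\big||\omega|-S\big|/2$. Hence
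$$\|\hat k\|_2^2\le C\lambda^{2\rho-2}/S,\qquad\|\hat k'\|_2^2\le C\lambda^{2\rho-2}S.$$
By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|k\|_1^2\le\frac\pi S\int(S^2+y^2)k(y)^2\,dy=\frac{S^2\|\hat k\|_2^2+\|\hat k'\|_2^2}{2S}\le C\lambda^{2\rho-2}.\qquad∎$$

**Lemma 2.** *Let $0<p\le2$ and $W_j=|\delta_j+s_jZ_j|^p$, where the $Z_j$ are independent standard normal and $0\le s_j\le s$. Put $M=1+d^{-1}\sum_j|\delta_j|^p$. For $u>0$, with probability at least $1-4e^{-u}$,*
$$\Big|\frac1d\sum_j(W_j-\mathbb EW_j)\Big|\le C(p,s)\,M\Big(\sqrt{u/d}+u/d\Big).$$

*Proof.* Write $W_j=|\delta_j|^p+a_jZ_j+X_j$. Here $a_j=0$ if $p\le1$, and $a_j=ps_j\operatorname{sgn}(\delta_j)|\delta_j|^{p-1}$ otherwise. Hölder continuity of $|y|^p$ in the first case, and of its derivative in the second, gives $|X_j|\le C|Z_j|^p$. So the $X_j$ are uniformly sub-exponential, and Bernstein's inequality applies to their average. The average of the $a_jZ_j$ is centered normal with variance at most $CM/d$, because $2p-2\le p$. Adding the two bounds proves the claim. ∎

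**Lemma 3.** *Let Assumption 2 hold and $\ell\ge0$. Let $\pi_0,\dots,\pi_G$ be priors for the mean vector of one coordinate, and let $Q_g$ be the resulting law of the estimates in that coordinate. Put $\bar R_g(0)=R(0)$ and $\bar R_g(h)=\mathbb E_{\pi_g}F(\delta^{(h)})$ for $h\ge1$. Suppose that for all $g$:*

- *(a) $\chi^2(Q_g,Q_0)\le x/25$;*
- *(b) $\bar R_g(h)\ge\bar R_g(g)+\gamma$ for all $h\ne g$, where $\gamma>0$;*
- *(c) either all the priors are point masses, or $\mathbb E_{\pi_g}F(\delta^{(h)})^2\le V$ for all $h\ge1$ and $\gamma^2\ge1000Vx$.*

*Then for every rule there is a parameter, with coordinates in the support of one of the priors, under which the excess risk is at least $\gamma/2$ with probability at least $1/3$.*

*Proof.* Let $P_g$ be the joint law of parameters and data when the coordinates are drawn independently from $\pi_g$. By (a),
$$\chi^2(Q_g^{\otimes d},Q_0^{\otimes d})\le(G+1)^{1/25}-1\le G/25.$$
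Two applications of the Cauchy–Schwarz inequality give
$$\sum_{g=0}^GP_g(\hat g=g)\le1+\sum_{g=1}^G\Big\{\frac G{25}P_0(\hat g=g)\Big\}^{1/2}\le1+\frac G5\le\frac35(G+1).$$
So $P_g(\hat g\ne g)\ge2/5$ for some $g$. For point masses, the claim now follows from (b).

Otherwise, each $R(h)$ with $h\ge1$ is an average of $d$ i.i.d. nonnegative variables with second moment at most $V$, and $R(0)$ is constant. Chebyshev's inequality gives
$$P_g\{R(g)>\bar R_g(g)+\gamma/4\}\le16V/(d\gamma^2)\le0.03.$$
The Chernoff bound based on $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
$$P_g\{R(h)<\bar R_g(h)-\gamma/4\}\le e^{-d\gamma^2/(32V)}\le(G+1)^{-31}.$$
Hence, with probability at least $0.95$, we have $R(h)\ge R(g)+\gamma/2$ for all $h\ne g$. The excess risk is therefore at least $\gamma/2$ with $P_g$-probability at least $0.35$. Since this is an average over the prior, the claim holds for some fixed parameter. ∎
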